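\documentclass[preprint,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hT}{\hat{\mathcal T}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the Kronecker weight criterion for instability of Markov jump linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the criterion of Mei and Ogura for the exponential mean instability of continuous-time Markov jump linear systems. The original proof imports a vector differential equation for the moments, deduces from it that an auxiliary system is unstable, and then transfers the instability to the given system. We instead follow one scalar expectation, built from one left eigenvector of the test matrix, along one trajectory. The product rule shows that this expectation is a pure exponential, and the criterion follows from a single chain of inequalities. The proof is self-contained and covers all moment orders and all admissible matrix weights. It also yields a sharp lower bound on the moments of the transition matrix at every time.
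\end{abstract}

\end{frontmatter}

\section{Introduction}

A basic question about a Markov jump linear system~\cite{Costa2013} is whether the $p$th moment of its state decays exponentially. In several cases the eigenvalues of one matrix decide the question. Feng et al.~\cite{Feng1992} obtained such a test for $p=2$, and Ogura and Martin~\cite{Ogura2014} obtained one for positive systems and every positive integer~$p$. The authors in~\cite{OguraPreciado} showed that positivity can be dropped when $p$ is even.

For odd $p$ and general system matrices, this test can overlook instability. Ogura, Preciado, and Jungers~\cite{Ogura2016} addressed the problem in discrete time by forming Kronecker products of the system matrices with freely chosen matrix weights. Their argument expands the powers of an averaged matrix and applies Gelfand's formula. Mei and Ogura~\cite[Theorem~1]{Mei2018} established the continuous-time criterion: if the weights generate a stable switched system and a weighted test matrix~$\hT$ is not Hurwitz stable, then the Markov jump linear system is not exponentially $p$th mean stable.

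However, the proof in~\cite{Mei2018}, which is the only one known to us, is indirect. It takes from~\cite{Ogura2014} a differential equation for the joint moments of the mode and the state, together with a spanning lemma, and concludes that an auxiliary system is unstable. This conclusion identifies neither an initial condition responsible for the instability nor a growth rate. A second argument is therefore used to select an initial state, decompose it, and estimate the pieces.

In this paper, we show that a left eigenvector of~$\hT$ supplies both the initial condition and the growth rate. We read the eigenvector as a list of homogeneous polynomials, one for each mode, and start at the mode and the unit vector where their modulus is largest. The mean value of the polynomial along the resulting trajectory is exactly an exponential, and it is dominated by the $p$th moment of the given system. Besides two textbook identities for Kronecker products, the proof uses only calculus, the Markov property, and bounded convergence.

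The ingredients have precedents. The use of $\|A\otimes B\|=\|A\|\|B\|$ to remove the weights comes from~\cite{Ogura2016}, and the Kronecker factorization of the weighted trajectory is that of~\cite{Mei2018}. The exponential evolution in mean of an eigenfunction of a generator is a classical consequence of Dynkin's formula~\cite{Dynkin1965}; see also the theories of random evolutions~\cite{Griego1971} and polynomial processes~\cite{Cuchiero2012}. We prove the case that we need. Left eigenvectors are also used to certify moment instability in~\cite{Cetinkaya2021}, for systems with additive noise. Our contribution is the short route from these ideas to the criterion.

After fixing notation, we state the criterion in Section~\ref{sec:analysis} and prove it in Section~\ref{sec:proof}. Section~\ref{sec:comparison} compares the proof with the original one.

\subsection{Mathematical preliminaries}

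We write $\|\cdot\|$ for the Euclidean norm and for the matrix norm it induces, $I$ for an identity matrix, and $e_1,\dotsc,e_n$ for the standard basis of~$\mathbb{R}^n$. The largest real part of an eigenvalue of a square matrix~$A$ is written $\mu(A)$, and $A$ is Hurwitz stable when this number is negative. For square matrices $A$ and $B$ we put $A\oplus B=A\otimes I+I\otimes B$. The Kronecker product satisfies
\begin{equation}\label{eq:kron}
(A\otimes B)(A'\otimes B')=(AA')\otimes(BB'),\qquad \|A\otimes B\|=\|A\|\,\|B\|
\end{equation}
whenever the products are defined (see, e.g.,~\cite{Brewer1978}).

Let $p$ be a positive integer. For a real vector~$z$, the column vector $z^{[p]}$ lists the monomials of degree~$p$ in the entries of~$z$ in lexicographic order, with positive coefficients such that $\|z^{[p]}\|=\|z\|^p$. Thus, for a complex row vector~$v$, the function $z\mapsto vz^{[p]}$ is a homogeneous polynomial of degree~$p$, and it has a nonzero coefficient if $v\neq0$. The matrix $A_{[p]}$ is defined~\cite{Barkin1983} by the implication
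\begin{equation}\label{eq:lift}
\frac{dz}{dt}=Az\quad\Longrightarrow\quad\frac{dz^{[p]}}{dt}=A_{[p]}z^{[p]}.
\end{equation}

\section{Instability analysis}\label{sec:analysis}

Subsection~\ref{sec:mjls} describes the systems under study, and Subsection~\ref{sec:main} states the criterion.

\subsection{Markov jump linear systems}\label{sec:mjls}

Let $r$ be a time-homogeneous Markov process on the set of modes $\{1,\dotsc,N\}$ with infinitesimal generator $Q=[q_{jk}]$. This means that, given the path of~$r$ up to time~$t$, the probability of $r(t+h)=k$ is $(e^{hQ})_{r(t),k}$. As usual, the paths are right-continuous and have finitely many jumps on each bounded interval. We write $\E_i$ for the expectation when $r(0)=i$. Solutions of switched differential equations are continuous, and their derivatives at switching times are taken from the right.

For $A_1,\dotsc,A_N\in\mathbb{R}^{n\times n}$, we consider the \emph{Markov jump linear system}
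\begin{equation*}
\Sigma:\ \frac{dx}{dt}=A_{r(t)}x(t),\quad x(0)=x_0.
\end{equation*}
Its solution is $x(t)=\Phi(t)x_0$, where the transition matrix~$\Phi$ is determined by $d\Phi/dt=A_{r(t)}\Phi$ and $\Phi(0)=I$.

\begin{definition}[\cite{Ogura2014,Mei2018}]\label{def:stable}
We call $\Sigma$ \emph{exponentially $p$th mean stable} if, for some $K>0$ and $\beta>0$, the bound
\begin{equation}\label{eq:stable}
\E_i[\|x(t)\|^p]\leq Ke^{-\beta t}\|x_0\|^p
\end{equation}
holds for every mode~$i$, every $x_0\in\mathbb{R}^n$, and every $t\geq0$.
\end{definition}

The quantifier over the initial mode is explicit in~\cite[Definition~2.2]{Ogura2014}. In~\cite{Mei2018} it is implicit, and it is used in the proof of Proposition~3 there. Remark~\ref{rem:initial} treats a fixed initial distribution.

\subsection{Main result}\label{sec:main}

The admissible matrix weights are those that keep trajectories uniformly bounded under arbitrary switching.

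\begin{definition}[\cite{Mei2018}]
For $W_1,\dotsc,W_N\in\mathbb{R}^{m\times m}$, we call the deterministic switched linear system
\begin{equation*}
\Sigma_{d,W}:\ \frac{dy}{dt}=W_{\sigma(t)}y(t)
\end{equation*}
\emph{stable}, with constant $C>0$, if $\|y(t)\|\leq C\|y(0)\|$ for every piecewise constant signal~$\sigma$, every solution~$y$, and every $t\geq0$.
\end{definition}

The last sentence of the next theorem is the criterion of Mei and Ogura~\cite[Theorem~1]{Mei2018}. Inequality~\eqref{eq:main} is the quantitative form in which our proof delivers it.

\begin{theorem}\label{thm:main}
Let $m$ and $p$ be positive integers, and let $W_1,\dotsc,W_N\in\mathbb{R}^{m\times m}$ be such that $\Sigma_{d,W}$ is stable with constant~$C$. Put
\begin{equation*}
\hT=Q^\top\otimes I+\diag\bigl((W_1\oplus A_1)_{[p]},\dotsc,(W_N\oplus A_N)_{[p]}\bigr).
\end{equation*}
Then there is a mode~$i$ such that
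\begin{equation}\label{eq:main}
\E_i[\|\Phi(t)\|^p]\geq C^{-p}e^{\mu(\hT)t}\qquad\text{for all }t\geq0.
\end{equation}
In particular, if $\hT$ is not Hurwitz stable, then $\Sigma$ is not exponentially $p$th mean stable.
\end{theorem}

The following example shows that \eqref{eq:main} can be an equality at all times.

\begin{example}
Let $A_1,\dotsc,A_N$ be skew-symmetric, let $W_j=A_j$, and let $Q$ and $p$ be arbitrary. Then $\|\Phi(t)\|=1$ and we can take $C=1$. The vector $w=\sum_ke_k\otimes e_k$ satisfies $w^\top(A_j\oplus A_j)=0$. Writing $(w^\top z)^p=v_0z^{[p]}$, we obtain $v_0(A_j\oplus A_j)_{[p]}=0$ from~\eqref{eq:lift}. Since the rows of~$Q$ sum to zero, it follows that $[v_0\ \cdots\ v_0]\hT=0$, and so $\mu(\hT)\geq0$. Hence \eqref{eq:main} forces $\mu(\hT)=0$, and both of its sides equal one.
\end{example}

\section{Proof}\label{sec:proof}

This section contains the whole proof of Theorem~\ref{thm:main}. Its probabilistic content is the following scalar identity, which is a special case of Dynkin's formula.

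\begin{proposition}\label{prop:scalar}
Suppose that square matrices $M_j$, complex row vectors $v_j$, and $\lambda\in\mathbb{C}$ satisfy
\begin{equation}\label{eq:eigen}
\sum_{k=1}^Nq_{jk}v_k+v_jM_j=\lambda v_j,\qquad j=1,\dotsc,N.
\end{equation}
If $d\xi/dt=M_{r(t)}\xi$ and $\xi(0)$ is nonrandom, then $\E_i[v_{r(t)}\xi(t)]=e^{\lambda t}v_i\xi(0)$ for every mode~$i$ and every $t\geq0$.
\end{proposition}

\begin{proof}
Let $u(t)=\E_i[v_{r(t)}\xi(t)]$ and $h>0$. As in the proof of the product rule, we write the increment of $v_{r(t)}\xi(t)$ as
\[
(v_{r(t+h)}-v_{r(t)})\,\xi(t)+v_{r(t+h)}\bigl(\xi(t+h)-\xi(t)\bigr).
\]
We condition the first term on the path of~$r$ up to time~$t$, which determines~$\xi(t)$, and obtain
\[
\frac{u(t+h)-u(t)}{h}
=\E_i\biggl[\sum_k\Bigl(\frac{e^{hQ}-I}{h}\Bigr)_{r(t),k}v_k\xi(t)+v_{r(t+h)}\frac{\xi(t+h)-\xi(t)}{h}\biggr].
\]
With $b=\max_j\|M_j\|$, we have $\|d\xi/dt\|\leq b\|\xi(t)\|$ and $\|\xi(t)\|\leq e^{bt}\|\xi(0)\|$. So the integrand is bounded by a nonrandom constant as long as $t+h$ stays bounded. In particular, $u$ is continuous.

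Fix $t$ and let $h\downarrow0$. Each path of~$r$ is constant on $[t,t+h]$ for small~$h$, so by~\eqref{eq:eigen} the integrand tends to
\[
\Bigl(\sum_kq_{r(t),k}v_k+v_{r(t)}M_{r(t)}\Bigr)\xi(t)=\lambda v_{r(t)}\xi(t).
\]
By bounded convergence, the right derivative of~$u$ is $\lambda u$. The continuous function $e^{-\lambda t}u(t)$ thus has right derivative zero everywhere, and is constant.
\end{proof}

It remains to choose the trajectory.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda$ be an eigenvalue of~$\hT$ with real part $\mu(\hT)$, and let $v=[v_1\ \cdots\ v_N]$ be a corresponding left eigenvector. The $j$th block of the equation $v\hT=\lambda v$ is \eqref{eq:eigen} with $M_j=(W_j\oplus A_j)_{[p]}$.

Since $v\neq0$, the homogeneous polynomials $v_jz^{[p]}$ do not all vanish on the unit sphere of~$\mathbb{R}^{mn}$. Choose a mode~$i$ and a unit vector~$z_0$ at which their modulus is largest, and scale~$v$ so that this modulus is one. Then
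\begin{equation}\label{eq:normal}
|v_iz_0^{[p]}|=1,\qquad |v_jz^{[p]}|\leq\|z\|^p\quad\text{for all $j$ and all $z\in\mathbb{R}^{mn}$}.
\end{equation}

Let $\Psi$ solve $d\Psi/dt=W_{r(t)}\Psi$ with $\Psi(0)=I$. The stability of $\Sigma_{d,W}$ gives $\|\Psi(t)\|\leq C$ on every path. Put $z(t)=(\Psi(t)\otimes\Phi(t))z_0$. The product rule and~\eqref{eq:kron} give $dz/dt=(W_{r(t)}\oplus A_{r(t)})z$, so by~\eqref{eq:lift} we can apply Proposition~\ref{prop:scalar} to $\xi=z^{[p]}$. Together with \eqref{eq:normal} and~\eqref{eq:kron}, it yields
\begin{equation}\label{eq:chain}
e^{\mu(\hT)t}=\bigl|\E_i[v_{r(t)}z(t)^{[p]}]\bigr|\leq\E_i[\|z(t)\|^p]\leq C^p\,\E_i[\|\Phi(t)\|^p],
\end{equation}
which is~\eqref{eq:main}.

Finally, suppose that \eqref{eq:stable} holds. Since $\|\Phi(t)\|\leq n\max_k\|\Phi(t)e_k\|$, we have
\begin{equation}\label{eq:columns}
\E_i[\|\Phi(t)\|^p]\leq n^p\sum_{k=1}^n\E_i[\|\Phi(t)e_k\|^p]\leq n^{p+1}Ke^{-\beta t}.
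\end{equation}
Comparing this with \eqref{eq:main} as $t\to\infty$ gives $\mu(\hT)\leq-\beta$, so $\hT$ is Hurwitz stable.
\end{proof}

\section{Comparison}\label{sec:comparison}

We now list the steps of the proof in~\cite[Section~3]{Mei2018} that have been removed, using the numbering of its arXiv version. Nothing in this section is needed for Theorem~\ref{thm:main}.

\begin{enumerate}[(i)]
\item \emph{The moment equation.} The original proof encodes the mode by a vector of indicators and quotes~\cite[Proposition~5.3]{Ogura2014} for a system of $N\binom{mn+p-1}{p}$ differential equations. Only the component of that system along one left eigenvector matters. This component is Proposition~\ref{prop:scalar}, which is proved above directly from the Markov property.

\item \emph{The spanning argument.} The original proof controls a whole matrix exponential. It therefore ranges over all initial conditions and quotes~\cite[Lemma~1.5]{Ogura2014} to see that their lifts span the space. We need one initial condition. All that remains of the lemma is the fact behind it, that a nonzero polynomial is nonzero somewhere.

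\item \emph{The passage from instability to a lower bound.} Inequality~(12) of~\cite{Mei2018} asserts that some trajectory of the unstable auxiliary system has $p$th moment at least one at all times. This is more than the negation of Definition~\ref{def:stable}, so it calls for a further argument or for a rearrangement by contraposition. Our proof has no intermediate stability statement. The asserted bound is visible in~\eqref{eq:chain} when $\mu(\hT)\geq0$.

\item \emph{The decomposition.} In (10), (11), and (13)--(15) of~\cite{Mei2018}, a path is cut at its jump times, the initial state is split into $m$ pieces, and the pieces are recombined by the triangle and Cauchy--Schwarz inequalities. Here the product rule, the last inequality of~\eqref{eq:chain}, and the column bound~\eqref{eq:columns} do this work.
\end{enumerate}

We end the section with two remarks on the scope of the result.

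\begin{remark}
The proof shows that \eqref{eq:stable} implies $\mu(\hT)\leq-\beta$ for all admissible weights of all orders. Hence $\Sigma$ is not exponentially $p$th mean stable as soon as the supremum of $\mu(\hT)$ over admissible weights is nonnegative. This gives~\cite[Corollary~1]{Mei2018}, including the case in which the supremum is zero and is not attained.
\end{remark}

\begin{remark}\label{rem:initial}
The criterion remains valid if stability is defined for one fixed distribution of~$r(0)$, provided that each mode is visited with positive probability. Take $i$ as in~\eqref{eq:main} and $s\geq0$ with $\mathbb{P}(r(s)=i)>0$. Given $r(s)=i$, the matrix $\Phi(s+t)\Phi(s)^{-1}$ is distributed as $\Phi(t)$ started in mode~$i$. Moreover, $\|\Phi(s)^{-1}\|\leq e^{as}$ with $a=\max_j\|A_j\|$. Therefore
\[
\E[\|\Phi(s+t)\|^p]\geq\mathbb{P}(r(s)=i)\,e^{-pas}\,C^{-p}e^{\mu(\hT)t},
\]
and we conclude as in~\eqref{eq:columns}. The proviso cannot be dropped. If $Q=0$, $A_1=-1$, $A_2=1$, $W_1=W_2=0$, and $r(0)=1$, then $x(t)=e^{-t}x_0$, whereas $\hT=\diag(-p,p)$.
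\end{remark}

\section{Conclusion}

We have given a short and self-contained proof of the Kronecker weight criterion of Mei and Ogura under its original hypotheses. A left eigenvector of the test matrix selects an initial condition and a polynomial whose mean evolves as an exact exponential. Comparing this polynomial with the norm proves the criterion, and shows that the spectral abscissa of the test matrix bounds the $p$th moment of the transition matrix from below, in the sense of~\eqref{eq:main}, at every time.

\end{document}
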